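\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\f}{\bm f}
\newcommand{\bD}{\bm D}
\newcommand{\bH}{\bm H}
\newcommand{\bI}{\bm I}
\newcommand{\bS}{\bm S}
\newcommand{\bU}{\bm U}
\newcommand{\bW}{\bm W}
\newcommand{\bGam}{\bm\Gamma}
\newcommand{\bPhi}{\bm\Phi}
\newcommand{\bSig}{\bm\Sigma}
\newcommand{\bXi}{\bm\Xi}
\newcommand{\vect}[1]{\underline{#1}}
\newcommand{\vectt}[1]{\underline{\tilde{#1}}}

\title{Posterior Asymptotics under the Matrix Gamma Process Prior:\\
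A Short Proof by Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meier, Kirch and Meyer introduced a nonparametric prior for the spectral density
matrix of a multivariate time series, built from Bernstein polynomials and a
matrix-valued Gamma process. For Gaussian data and Whittle's likelihood they proved
$\mathbb L^1$-consistency, uniform consistency and a Hellinger contraction rate.
We give a short, self-contained proof of all three results. They follow from one
finite-sample inequality for Gaussian covariance models, whose proof consists of
a Chernoff bound, Jensen's inequality and an orthogonal projection. Contiguity,
Szeg\H{o}'s theorem, covering numbers and general posterior convergence theorems
are not used. The argument also improves the rate by a factor $\sqrt{\log n}$,
gives it in $\mathbb L^2$, and does not require the prior to keep the eigenvalues
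uniformly away from zero.
\end{abstract}

\noindent\textbf{MSC:} Primary 62G20, 62M10; secondary 60G57.\\
\textbf{Keywords:} Bayesian nonparametrics, posterior contraction, spectral density
matrix, Whittle likelihood.

\section{Introduction}

Bayesian nonparametric inference for the spectrum of a stationary time series is
commonly based on the approximation of \citet{whittle}, which treats the Fourier
coefficients as if they were independent. For univariate Gaussian series,
\citet{cgrA} combined it with the Bernstein polynomial prior of \citet{petrone} and
proved posterior consistency, and \citet{gv} obtained a contraction rate. Both
arguments have two stages. The result is first proved for independent coefficients,
by covering the alternative with small balls and combining one test for each ball.
It is then carried over to the time series by the contiguity theorem of \citet{cgrB}.

The multivariate case was settled by \citet{mkm}, henceforth MKM, who generate the
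polynomial weights from a Hermitian positive definite (Hpd) Gamma process. Their main
result, the concentration of the posterior at the true spectral density matrix, comes
in three forms: $\mathbb L^1$-consistency, uniform consistency and a Hellinger rate
(Theorems~4.5, 4.6 and~4.8; we use the numbering of the arXiv version). The proofs
follow the same two stages. They draw on Szeg\H{o}'s strong limit theorem for block
Toeplitz matrices, estimates for Toeplitz inverses, eigenvector-based tests, covering
numbers in two metrics, support and tail theorems for infinitely divisible laws, and
two general theorems on posterior convergence. Contiguity also underlies the work of
\citet{kemm} and \citet{liu} on corrected likelihoods. \citet{tangA,tangB} do without
it, and reach non-Gaussian and locally stationary series. Like \citet{kmmt}, however,
they consider scalar spectra in a Lipschitz ball that is bounded away from zero. The
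$\mathbb L^1$ theorem of MKM has neither the Lipschitz bound nor the lower bound,
and their rate theorem has no Lipschitz bound.

We prove the three theorems together by a direct argument. Whittle's likelihood is a
normal likelihood $N(\vect 0,\bS)$ for the vector $\vect X$ of Fourier coefficients,
whose true covariance matrix we call $\bSig$. If $\vect X$ were generated from an
$\bS$ far from $\bSig$, then $\bS$ would fit $\vect X\,\vect X^T$ better than $\bSig$
in the least squares sense, except with exponentially small probability. Jensen's
inequality shows that, for the actual data, a posterior draw is still very likely
either to be close to $\bSig$ or to fit better than $\bSig$. For a polynomial prior,
$\bS$ lies in a linear space of low dimension. As in linear regression, a better fit
then bounds $\|\bS-\bSig\|$ by twice the length of the projected noise, and that
length is controlled by a variance computation.

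The ingredients have precedents. The bound on the Kullback--Leibler divergence from
the prior predictive law is the resolvability bound of \citet{barron}. The change of
measure is the Donsker--Varadhan inequality, applied to posteriors by \citet{zhang}
and \citet{kv}; see \citet{birge} and \citet{kleijn} for other ways of passing from a
Bayesian mixture to the true law. The comparison of fits plays the role of a test.
The idea of replacing entropy by the behavior of a linear estimator is due to
\citet{gn}, and \citet{pati} use projections to test covariance matrices. From MKM we
keep the classical circulant approximation \citep{gray} and the separation of large
and small jumps of the Gamma process, and our count of monotone pieces adapts a root
count of \citet{cgrA}. What we add is the combination in Theorem~\ref{th:general}.
There the exponential bound is needed only for one parameter value at a time, so
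nothing has to be covered.

Sections~\ref{sec:process} and~\ref{sec:inference} recall the process, the prior and
the likelihood. Section~\ref{sec:asymptotics} states the finite-sample inequality and
the main theorem, and Section~\ref{sec:conclusion} discusses the limits of the method.
All proofs are in Appendix~\ref{sec:proofs}. They use no result of MKM.

\section{Hpd Gamma Process}\label{sec:process}

We begin with notation. The Frobenius norm is $\|\bm A\|=\tr(\bm A\bm A^*)^{1/2}$, and
$\langle\bm A,\bm B\rangle=\tr(\bm A\bm B)$ is the corresponding inner product of real
symmetric matrices. We write $\bm A\preceq\bm B$ or $\bm A\prec\bm B$ if $\bm B-\bm A$
is positive semidefinite or positive definite, respectively. Every nonzero Hermitian
positive semidefinite $d\times d$ matrix is uniquely of the form $r\bU$, where $r>0$
is its trace and $\bU$ belongs to the set $\bar{\mathbb S}_d^+$ of such matrices with
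trace one. We identify $r\bU$ with $(\bU,r)$ and note that $\|r\bU\|\le r$. Lebesgue
measure on the $(d^2-1)$-dimensional set $\bar{\mathbb S}_d^+$ is denoted by $d\bU$.

Let $\alpha(x,\cdot)$, $x\in[0,\pi]$, be a measurable family of finite measures on
$\bar{\mathbb S}_d^+$, and let $\beta(x,\bU)>0$ be measurable. As in MKM, it is part of
the definition that
\begin{equation}\label{eq:nu}
  \nu(dx,d\bU,dr):=\frac{e^{-\beta(x,\bU)r}}{r}\,dr\,\alpha(x,d\bU)\,dx
  \qquad\text{satisfies}\qquad \int\min(1,r)\,d\nu<\infty .
\end{equation}
The \emph{Hpd Gamma process} is the random measure
$\bPhi=\sum r\bU\,\delta_x$ on $[0,\pi]$, where the sum runs over the points
$(x,\bU,r)$ of a Poisson process with mean measure $\nu$. We need only the basic facts
about Poisson processes \citep{kingman}: counts are Poisson distributed, restrictions
to disjoint sets are independent, and the sum of a function $u\ge0$ over the points
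has mean $\int u\,d\nu$.

\section{Spectral Density Inference}\label{sec:inference}

Put $I_{j,k}=((j-1)\pi/k,\,j\pi/k]$ and
$b_{j,k}(x)=k\binom{k-1}{j-1}x^{j-1}(1-x)^{k-j}$. The \emph{Bernstein-Hpd-Gamma prior}
$P$ is the law of $(k,\f)$, where $k$ has mass function $p$ on $\mathbb N$, is
independent of $\bPhi$, and
\begin{equation}\label{eq:prior}
  \f(\omega)=\sum_{j=1}^k\bPhi(I_{j,k})\,b_{j,k}(\omega/\pi),\qquad 0\le\omega\le\pi .
\end{equation}
Thus $\f$ is a polynomial of degree less than $k$ with Hermitian coefficients. All
function norms are taken over $[0,\pi]$. We write $\|\f\|_{F,s}$ for the
$\mathbb L^s$ norm of $\|\f(\cdot)\|$, and $\|\f\|_L$ for the sum of
$\|\f\|_{F,\infty}$ and the Lipschitz constant of $\f$. The prior used for inference is
$\Pi=P(\,\cdot\mid\f\in\Theta)$, where $\Theta$ is one of the sets
\begin{align*}
  \mathcal C_{\tau_0,\tau}&=\{\f\text{ continuous}\colon
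     \tau_0\bI\prec\f(\omega)\prec\tau\bI\text{ for all }\omega\},\\
  \tilde{\mathcal C}_\tau&=\{\f\text{ continuously differentiable and Hpd-valued}\colon
     \|\f\|_L\le\tau\}.
\end{align*}

Given observations $\vect Z_1,\dots,\vect Z_n\in\mathbb R^d$ with $n\ge3$, let
\[
  \vectt Z_j=\frac1{\sqrt n}\sum_{t=1}^n\vect Z_te^{-it\omega_j},\qquad
  \omega_j=\frac{2\pi j}{n},\qquad j=1,\dots,N:=\lceil n/2\rceil-1 .
\]
Whittle's likelihood is $\prod_{j=1}^Np_j(\vectt Z_j|\f)$, where
\begin{equation}\label{eq:whittle}
  p_j(\vect z|\f)=\frac{1}{\pi^d\det(2\pi\f(\omega_j))}
  \exp\Big(-\frac1{2\pi}\vect z^*\f(\omega_j)^{-1}\vect z\Big),\qquad\vect z\in\mathbb C^d .
\end{equation}
Updating $\Pi$ with this likelihood gives the posterior $\Pi_n$.

\section{Asymptotic Properties}\label{sec:asymptotics}

In Section~\ref{sec:covariance} we recast the problem as one about a single normal
vector and state the inequality on which everything rests. Consistency and contraction
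rates follow in Section~\ref{sec:main}. The assumption on the data is that of MKM.

\begin{assumption}\label{ass:f0}
The series $\{\vect Z_t\}$ is stationary and Gaussian, with spectral density $\f_0$ and
autocovariances
$\bGam(h)=\Cov(\vect Z_{t+h},\vect Z_t)=\int_0^{2\pi}\f_0(\omega)e^{ih\omega}d\omega$.
For some $b_0,b_1>0$ and $1<a\le2$,
\begin{enumerate}[label=(\alph*)]
\item $b_0\bI\preceq\f_0(\omega)\preceq b_1\bI$ for $0\le\omega\le\pi$;
\item $\sum_{h\in\mathbb Z}|h|^a\|\bGam(h)\|<\infty$.
\end{enumerate}
\end{assumption}

Nothing is lost by requiring $a\le2$, since (b) for a larger exponent implies (b) for
$a=2$. Part~(a) extends to $[0,2\pi]$ because
$\f_0(2\pi-\omega)=\overline{\f_0(\omega)}$. By~(b), the series
$\f_0(\omega)=\frac1{2\pi}\sum_h\bGam(h)e^{-ih\omega}$ can be differentiated termwise,
and $|e^{ix}-1|\le2|x|^{a-1}$ shows that $\f_0'$ is H\"older continuous of order $a-1$.

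\subsection{Gaussian covariance models}\label{sec:covariance}

Let $\vect X\in\mathbb R^{2Nd}$ be obtained by stacking $\pi^{-1/2}\Re\vectt Z_j$ and
$\pi^{-1/2}\Im\vectt Z_j$ for $j=1,\dots,N$. For a Hermitian matrix function $\f$, let
\[
  \bD[\f]=\operatorname{diag}\left(
  \begin{pmatrix}\Re\f(\omega_j)&-\Im\f(\omega_j)\\
                 \Im\f(\omega_j)&\Re\f(\omega_j)\end{pmatrix}\colon j=1,\dots,N\right).
\]
The $j$th block is multiplication by $\f(\omega_j)$ in real coordinates. Hence
$\bD[\f]$ is symmetric, its eigenvalues are those of the $\f(\omega_j)$, each taken
twice, and $\|\bD[\f]\|^2=2\sum_j\|\f(\omega_j)\|^2$. By~\eqref{eq:whittle}, Whittle's
likelihood is a constant multiple of the $N(\vect0,\bD[\f])$ density at $\vect X$. The
next lemma is all we need to know about the true law of $\vect X$.

\begin{lemma}\label{lem:cov}
Under Assumption~\ref{ass:f0}, $\vect X\sim N(\vect0,\bSig)$ with
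\[
  b_0\bI\preceq\bSig\preceq b_1\bI,\qquad
  \|\bSig-\bD[\f_0]\|\le\frac1{2\pi}\sum_{h\in\mathbb Z}|h|\,\|\bGam(h)\| .
\]
\end{lemma}

The following theorem holds for normal vectors of any dimension. The true covariance
matrix need not belong to the model, so it applies directly to Whittle's likelihood.

\begin{thm}\label{th:general}
Let $\vect X\sim N(\vect0,\bSig)$ with $\sigma\bI\preceq\bSig\preceq\tau\bI$,
$\sigma>0$. Let $\Pi$ be a prior for a parameter $\theta$, let $k\in\mathbb N$ and the
real symmetric matrix $\bS$ be measurable functions of $\theta$, and let
$\Pi(\cdot|\vect X)$ be the posterior for the likelihood $N(\vect0,\bS)$. Suppose that
for some $v,A,\kappa>0$,
\begin{enumerate}[label=(\alph*)]
\item $\Pi$-almost surely $\bm0\prec\bS\preceq\tau\bI$ and $\bS\in V_k$, where
  $V_1\subset V_2\subset\cdots$ are linear spaces of symmetric matrices with
  $\dim V_k\le vk$;
\item $\Pi(k>t)\le Ae^{-\kappa t}$ for all $t>0$.
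\end{enumerate}
Let $B$ be a set of positive prior probability on which $\bS\succeq\sigma\bI$, and let
\[
  R\ \ge\ 1-\log\Pi(B)+\sup_B\|\bS-\bSig\|^2 .
\]
Then, with a constant $C$ that depends only on $\sigma,\tau,v,A,\kappa$,
\[
  \E\,\Pi\big(\|\bS-\bSig\|^2+k\ge M^2R\bigm|\vect X\big)\le\frac CM
  \qquad\text{for all }M>0 .
\]
\end{thm}

\subsection{Consistency and posterior contraction rates}\label{sec:main}

The first of the following two assumptions suffices for consistency. The second is
added for the rate.

\begin{assumption}\label{ass:weak}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For almost every $x$, the support of $\alpha(x,\cdot)$ is $\bar{\mathbb S}_d^+$.
\item For some $A_2,\kappa_2>0$ and all $k$, $0<p(k)\le A_2e^{-\kappa_2k}$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:strong}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The function $\beta$ is bounded, and $\alpha(x,d\bU)=g(x,\bU)\,d\bU$ with $g$
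  bounded away from zero and infinity.
\item For some $A_1,\kappa_1>0$ and all $k$, $p(k)\ge A_1e^{-\kappa_1k\log k}$.
\end{enumerate}
\end{assumption}

The condition under which MKM prove consistency (their Assumption~4.4) implies our
Assumption~\ref{ass:weak}. Their condition for the rate (their Assumption~4.7) implies
both of ours. They measure the rate in the distance $d_{n,H}$ defined by
\[
  d_{n,H}^2(\f_0,\f)=\frac1N\sum_{j=1}^N
  \Big(1-\int\sqrt{p_j(\vect z|\f_0)\,p_j(\vect z|\f)}\,d\vect z\Big).
\]

\begin{thm}\label{th:main}
Let Assumptions~\ref{ass:f0} and~\ref{ass:weak} hold, and let $0\le\tau_0<b_0$ and
$b_1<\tau<\infty$. The following limits hold in probability under the true law of the
time series.
\begin{enumerate}[label=(\alph*)]
\item If $\Theta=\mathcal C_{\tau_0,\tau}$, then
  $\Pi_n(\|\f-\f_0\|_{F,1}<\varepsilon)\to1$ for every $\varepsilon>0$.
\item If $\Theta=\tilde{\mathcal C}_\tau$ and $\|\f_0\|_L\le b_1$, then
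  $\Pi_n(\|\f-\f_0\|_{F,\infty}<\varepsilon)\to1$ for every $\varepsilon>0$.
\item If $\Theta=\mathcal C_{\tau_0,\tau}$ and Assumption~\ref{ass:strong} holds as
  well, then for every $M_n\to\infty$,
  \[
    \Pi_n\big(d_{n,H}(\f_0,\f)+\|\f-\f_0\|_{F,2}<M_n\varepsilon_n\big)\to1,\qquad
    \varepsilon_n=\Big(\frac{\log n}{n}\Big)^{a/(2+2a)} .
  \]
\end{enumerate}
\end{thm}

\begin{remark}
Part~(a) with $\tau_0=0$ contains Theorem~4.5 of MKM, part~(b) contains their
Theorem~4.6, and part~(c) contains their Theorem~4.8. The latter requires $\tau_0>0$
and has the rate
$n^{-a/(2+2a)}(\log n)^{(1+2a)/(2+2a)}=\varepsilon_n\sqrt{\log n}$. Part~(c) also gives
the rate $\varepsilon_n$ in $\mathbb L^1$, without the Lipschitz restriction on the
prior that is used for this purpose in their Remark~4.9.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The proof uses three features of the truncated Bernstein-Hpd-Gamma prior. Its draws
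are bounded polynomials, their degree has an exponential tail, and it puts enough mass
near $\f_0$. The Gamma process matters only for the last of these. Two restrictions of
MKM remain. Gaussianity of the data enters through a Kullback--Leibler divergence and
the variance of a quadratic form, and the upper truncation at $\tau$ enters the
Chernoff bound and the passage from sums to integrals. We do not claim that the rate
$\varepsilon_n$ is sharp.

\appendix
\section{Proofs}\label{sec:proofs}

Let $K(q_1,q_2)=\int q_1\log(q_1/q_2)\ge0$ be the Kullback--Leibler divergence, and
let $q_{\bS}$ be the density of $N(\vect0,\bS)$. If $\bS,\bSig\succeq\sigma\bI$, then
\begin{equation}\label{eq:kl}
\begin{split}
  K(q_{\bSig},q_{\bS})&\le K(q_{\bSig},q_{\bS})+K(q_{\bS},q_{\bSig})
  =\tfrac12\tr\big(\bS^{-1}\bSig+\bSig^{-1}\bS-2\bI\big)\\
  &=\tfrac12\big\|\bS^{-1/2}(\bS-\bSig)\bSig^{-1/2}\big\|^2
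  \le\frac{\|\bS-\bSig\|^2}{2\sigma^2}.
\end{split}
\end{equation}

\subsection{Proofs of Section~\ref{sec:covariance}}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $\bm O$ be the matrix that maps
$\vect z=(\vect z_1,\dots,\vect z_n)\in\mathbb R^{nd}$ to
$\sqrt2\,(\Re\vectt z_j,\Im\vectt z_j)_{j\le N}$. Since $0<\omega_j<\pi$, its rows are
orthonormal and it annihilates constant sequences. So $\vect X$ is centered normal with
$2\pi\bSig=\bm O\bm T\bm O^T$, where $\bm T=(\bGam(s-t))_{s,t=1}^n$. With
$\vect\zeta(\omega)=\sum_t\vect z_te^{-it\omega}$ we have
\[
  \vect z^T\bm T\vect z=\int_0^{2\pi}\vect\zeta^*\f_0\,\vect\zeta\,d\omega,\qquad
  \int_0^{2\pi}\|\vect\zeta\|^2d\omega=2\pi\|\vect z\|^2,
\]
which gives $b_0\bI\preceq\bSig\preceq b_1\bI$.

Extend $\vect z$ with period $n$ and define
$(\bm T^\circ\vect z)_s=\sum_{u\in\mathbb Z}\bGam(s-u)\vect z_u$ for $s=1,\dots,n$.
This convolution multiplies $\vectt z_j$ by
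$\sum_h\bGam(h)e^{-ih\omega_j}=2\pi\f_0(\omega_j)$. Thus
$\bm O\bm T^\circ=2\pi\bD[\f_0]\bm O$, and so $2\pi\bD[\f_0]=\bm O\bm T^\circ\bm O^T$.
The terms with $1\le u\le n$ make up $\bm T$, whence
\[
  2\pi\|\bSig-\bD[\f_0]\|\le\|\bm T-\bm T^\circ\|
  \le\sum_{s=1}^n\ \sum_{u\notin\{1,\dots,n\}}\|\bGam(s-u)\| .
\]
A given lag $h=s-u$ occurs at most $|h|$ times in this sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:general}]
We may assume $M\ge1$. The constant $C$ may change from line to line. The prior
predictive density $\bar q=\int q_{\bS}\,d\Pi$ is positive and almost everywhere
finite. Consider two laws of $(\vect X,\theta)$,
\[
  \mathbb Q=q_{\bSig}(\vect x)\,d\vect x\ \Pi(d\theta|\vect x),\qquad
  \mathbb P=\bar q(\vect x)\,d\vect x\ \Pi(d\theta|\vect x)
           =\Pi(d\theta)\,q_{\bS}(\vect x)\,d\vect x .
\]
The quantity to be bounded is a probability under $\mathbb Q$, and
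$d\mathbb P/d\mathbb Q=\bar q/q_{\bSig}$. Put $t=MR\ge1$, $\bH=\bS-\bSig$,
$\bXi=\vect X\,\vect X^T-\bSig$ and
\[
  \mathcal E=\{k>t\}\cup
  \big\{\|\bH\|^2>t,\ \langle\bXi,\bH\rangle\le\tfrac12\|\bH\|^2\big\}.
\]
The last inequality says that $\vect X\,\vect X^T$ is at least as close to $\bSig$ as
to $\bS$.

\medskip\noindent
\emph{Step 1: $\mathcal E$ is exponentially unlikely under $\mathbb P$.}
Under $\mathbb P$ and given $\theta$, we have $\vect X\sim N(\vect0,\bS)$. Hence
\[
  Y:=\|\bH\|^2-\langle\bXi,\bH\rangle=\tr(\bS\bH)-\vect X^T\bH\vect X
\]
is distributed as $\sum_i\mu_i(1-\xi_i^2)$, where the $\xi_i$ are independent standard
normal and the $\mu_i$ are the eigenvalues of $\bS^{1/2}\bH\bS^{1/2}$. From
$\bS\preceq\tau\bI$ and $-\tau\bI\preceq\bH\preceq\tau\bI$ we get $|\mu_i|\le\tau^2$
and $\sum_i\mu_i^2\le\tau^2\|\bH\|^2$. Take $s=1/(8\tau^2)$. Since
$x-\log(1+x)\le x^2$ for $|x|\le1/2$,
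\[
  \log\E_{\mathbb P}(e^{sY}|\theta)
  =\frac12\sum_i\big(2s\mu_i-\log(1+2s\mu_i)\big)
  \le2s^2\tau^2\|\bH\|^2=\frac s4\|\bH\|^2 .
\]
Markov's inequality gives
$\mathbb P(Y\ge\frac12\|\bH\|^2\,|\,\theta)\le e^{-s\|\bH\|^2/4}$. Integrating over
$\{\|\bH\|^2>t\}$ and using~(b), we obtain
\[
  \mathbb P(\mathcal E)\le(A+1)e^{-ct},\qquad c=\min(\kappa,s/4).
\]

\medskip\noindent
\emph{Step 2: $\mathcal E$ is unlikely under $\mathbb Q$.}
Restricting the integral that defines $\bar q$ to $B$ and applying Jensen's inequality
gives $\log\bar q\ge\log\Pi(B)+\int\log q_{\bS}\,d\Pi(\cdot|B)$. By~\eqref{eq:kl},
\[
  K(q_{\bSig},\bar q)\le-\log\Pi(B)+\sup_BK(q_{\bSig},q_{\bS})\le CR .
\]
By Jensen's inequality again and by Step~1,
\[
  ct\,\mathbb Q(\mathcal E)-K(q_{\bSig},\bar q)
  =\E_{\mathbb Q}\log\Big(e^{ct\mathbf 1_{\mathcal E}}\,\frac{d\mathbb P}{d\mathbb Q}\Big)
  \le\log\E_{\mathbb P}\,e^{ct\mathbf 1_{\mathcal E}}\le\log(A+2).
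\]
As $R\ge1$, it follows that $\mathbb Q(\mathcal E)\le CR/t=C/M$.

\medskip\noindent
\emph{Step 3: projection.}
Let $V$ be the span of $V_{\lfloor t\rfloor}$ and $\bSig$, a nonrandom space of
dimension at most $vt+1$. Let $\bXi_V$ be the orthogonal projection of $\bXi$ onto $V$.
Outside $\mathcal E$ we have $k\le t$, hence $\bH\in V$, and either $\|\bH\|^2\le t$ or
\[
  \tfrac12\|\bH\|^2<\langle\bXi,\bH\rangle=\langle\bXi_V,\bH\rangle
  \le\|\bXi_V\|\,\|\bH\| .
\]
In both cases $\|\bH\|^2+k\le2t+4\|\bXi_V\|^2$. Under $\mathbb Q$ we have
$\vect X\sim N(\vect0,\bSig)$, so for an orthonormal basis $(\bm G_l)$ of $V$,
\[
  \E_{\mathbb Q}\|\bXi_V\|^2=\sum_l\Var_{\mathbb Q}(\vect X^T\bm G_l\vect X)
  =2\sum_l\|\bSig^{1/2}\bm G_l\bSig^{1/2}\|^2\le2\tau^2(vt+1).
\]
Markov's inequality now yields
\[
  \mathbb Q\big(\|\bH\|^2+k\ge M^2R\big)
  \le\mathbb Q(\mathcal E)+\frac{2t+8\tau^2(vt+1)}{Mt}\le\frac CM .\qedhere
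\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:main}}

From here on, $\lesssim$ denotes an inequality up to a constant that depends only on
$\f_0$, the prior and the constants in the assumptions. We first deduce the main
theorem, and then prove the two elementary lemmas that it uses.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $B_\ell$ be the neighborhoods of $\f_0$ from Lemma~\ref{lem:mass} below. Their
radii in $\|\cdot\|_L$ tend to zero. So in each of the three cases there is an $\ell_0$
such that $\f\in\Theta$ and $\f\succeq(b_0/2)\bI$ on $B_\ell$ for $\ell\ge\ell_0$. In
particular $P(\f\in\Theta)>0$ and $\Pi(B_\ell)\ge P(B_\ell)>0$.

We apply Theorem~\ref{th:general} with $\theta=(k,\f)$, $\bS=\bD[\f]$, $\sigma=b_0/2$
and $B=B_\ell$. For $V_k$ we take the image under $\bD$ of the polynomials of degree
less than $k$ with Hermitian coefficients, so that $\dim V_k\le d^2k$. Condition~(a)
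holds because $\bm0\prec\f\preceq\tau\bI$ on $\Theta$. Condition~(b) follows from
$\Pi(k>t)\le P(k>t)/P(\f\in\Theta)$ and Assumption~\ref{ass:weak}(b).
Lemma~\ref{lem:cov} gives the bounds on the eigenvalues of $\bSig$ and shows that
$\|\bS-\bSig\|^2\lesssim1+n\ell^{-a}$ on $B_\ell$. We may therefore take for $R$ a
constant multiple of $1+n\ell^{-a}-\log P(B_\ell)$.

Write $\rho_n(\f)=d_{n,H}(\f_0,\f)+\|\f-\f_0\|_{F,2}$. By Lemma~\ref{lem:grid} below,
Lemma~\ref{lem:cov} and $k\ge1$, we have $n\rho_n(\f)^2\le C_1(\|\bS-\bSig\|^2+k)$ for a
constant $C_1$. Choosing $M=\varepsilon\sqrt{n/(C_1R)}$ we obtain, for all
$\varepsilon>0$, $n\ge3$ and $\ell\ge\ell_0$,
\begin{equation}\label{eq:master}
  \E\,\Pi_n\big(\rho_n(\f)\ge\varepsilon\big)\lesssim
  \frac1\varepsilon\Big(\ell^{-a}+\frac{1-\log P(B_\ell)}{n}\Big)^{1/2}.
\end{equation}
Letting first $n\to\infty$ and then $\ell\to\infty$ shows that
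$\Pi_n(\|\f-\f_0\|_{F,2}\ge\varepsilon)\to0$ in mean, and hence in probability.

Part~(a) now follows from $\|\cdot\|_{F,1}\le\sqrt\pi\,\|\cdot\|_{F,2}$.

In part~(b) we have $\|\f-\f_0\|_L\le2\tau$. Let $y=\|\f-\f_0\|_{F,\infty}$. Then
$\|\f(\omega)-\f_0(\omega)\|\ge y/2$ on a subinterval of $[0,\pi]$ of length
$y/(4\tau)\le1/2$ adjacent to a point where the maximum is attained. Hence
$y^3\le16\tau\|\f-\f_0\|_{F,2}^2$, which proves~(b).

In part~(c), Lemma~\ref{lem:mass} gives $-\log P(B_\ell)\lesssim\ell\log\ell$. For
$\ell=\lceil(n/\log n)^{1/(1+a)}\rceil$, both terms in the parentheses
in~\eqref{eq:master} are $O(\varepsilon_n^2)$. With $\varepsilon=M_n\varepsilon_n$ the
right hand side is therefore $O(1/M_n)$.
\end{proof}

\subsubsection*{Prior mass of neighborhoods}

\begin{lemma}\label{lem:mass}
Under Assumptions~\ref{ass:f0} and~\ref{ass:weak} there is a constant $C_0$ such that
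the events
\[
  B_\ell=\big\{\|\f-\f_0\|_{F,\infty}\le C_0\ell^{-a/2},\ \
               \|\f-\f_0\|_L\le C_0\ell^{-(a-1)/2}\big\},\qquad\ell\ge2,
\]
satisfy $P(B_\ell)>0$. If Assumption~\ref{ass:strong} also holds, then
$-\log P(B_\ell)\lesssim\ell\log\ell$.
\end{lemma}

\begin{proof}
We start with the classical probabilistic estimates for Bernstein polynomials. Let
$m=\ell-1$, $\bm\varphi(x)=\f_0(\pi x)$, $\bW_j=\ell^{-1}\bm\varphi((j-1)/m)$ and
$\bm\varphi_\ell=\sum_{j=1}^\ell\bW_jb_{j,\ell}$. Let $J\sim\operatorname{Bin}(m,x)$,
$J'\sim\operatorname{Bin}(m-1,x)$ and $\xi\sim\operatorname{Unif}[0,1]$ be independent.
Then
\[
  \bm\varphi_\ell(x)=\E\,\bm\varphi\Big(\frac Jm\Big),\qquad
  \bm\varphi_\ell'(x)
  =m\,\E\Big[\bm\varphi\Big(\frac{J'+1}m\Big)-\bm\varphi\Big(\frac{J'}m\Big)\Big]
  =\E\,\bm\varphi'\Big(\frac{J'+\xi}m\Big).
\]
Both $J/m$ and $(J'+\xi)/m$ have mean squared distance at most $1/m$ from $x$, and
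$\E(J/m)=x$. The derivative $\bm\varphi'$ is H\"older of order $a-1$, and therefore
$\|\bm\varphi(y)-\bm\varphi(x)-(y-x)\bm\varphi'(x)\|\lesssim|y-x|^a$. Taking
expectations and using $a\le2$ gives, uniformly in $x\in[0,1]$,
\begin{equation}\label{eq:bernstein}
  \|\bm\varphi_\ell(x)-\bm\varphi(x)\|\lesssim\ell^{-a/2},\qquad
  \|\bm\varphi_\ell'(x)-\bm\varphi'(x)\|\lesssim\ell^{-(a-1)/2}.
\end{equation}

Next we produce each weight $\bW_j$, up to a small error, by a single jump of $\bPhi$.
Let $\delta=\ell^{-4}$ and
\[
  \mathcal A_j=I_{j,\ell}\times\{\bW_j+\delta\bm Y\colon\bm Y\text{ Hpd},\ 1<\tr\bm Y<2\},
  \qquad j=1,\dots,\ell .
\]
By~\eqref{eq:nu} there is an $\eta\in(0,\delta]$ with
$\int_{\{r\le\eta\}}r\,d\nu\le\delta/2$. The $\mathcal A_j$ are disjoint subsets of
$\{r>\eta\}$, and $\nu(r>\eta)<\infty$. Consider the event that
\begin{enumerate}[label=(\roman*)]
\item $k=\ell$;
\item the Poisson process has exactly one point in each $\mathcal A_j$ and no other
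  point with $r>\eta$;
\item the sum of $r$ over the points with $r\le\eta$ is at most $\delta$.
\end{enumerate}
On this event $\sum_j\|\bPhi(I_{j,\ell})-\bW_j\|\le2\ell\delta+\delta\le3\ell^{-3}$.
Since $|b_{j,\ell}|\le\ell$ and $|b_{j,\ell}'|\le\ell^2$, the function
$\f(\pi x)-\bm\varphi_\ell(x)$ is then bounded in norm by $3\ell^{-2}$, and its
derivative by $3\ell^{-1}$. By~\eqref{eq:bernstein}, the event implies $B_\ell$ for a
suitable $C_0$ not depending on $\ell$. The three requirements are independent, and
(iii) has probability at least $1/2$ by Markov's inequality. Hence
\begin{equation}\label{eq:mass}
  P(B_\ell)\ge\frac12\,p(\ell)\,e^{-\nu(r>\eta)}\prod_{j=1}^\ell\nu(\mathcal A_j).
\end{equation}
The second factor of each $\mathcal A_j$ is a nonempty open set, so it contains a
nonempty open rectangle in the coordinates $(\bU,r)$. The right hand side
of~\eqref{eq:mass} is thus positive by Assumption~\ref{ass:weak}.

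Now let Assumption~\ref{ass:strong} hold. Then
$\int_{\{r\le\eta\}}r\,d\nu\lesssim\eta$, so $\eta$ can be taken to be a fixed multiple
of $\delta$, and $\nu(r>\eta)\lesssim\nu(r>1)+\log(1/\eta)\lesssim\log\ell$. Lebesgue
measure on the Hpd matrices is a multiple of $r^{d^2-1}dr\,d\bU$, so $\nu$ has a
Lebesgue density proportional to $g\,e^{-\beta r}r^{-d^2}$. On each $\mathcal A_j$ we
have $r\le db_1+2$, so this density is bounded below by a positive constant. It follows
that $\nu(\mathcal A_j)\gtrsim\ell^{-1}\delta^{d^2}=\ell^{-1-4d^2}$. Inserting these
bounds and the lower bound on $p(\ell)$ in~\eqref{eq:mass} completes the proof.
\end{proof}

\subsubsection*{Comparison of distances}

\begin{lemma}\label{lem:grid}
Let Assumption~\ref{ass:f0} hold, and let $\f$ be a polynomial of degree less than $k$
with $\bm0\prec\f\preceq\tau\bI$ on $[0,\pi]$. Then
\[
  d_{n,H}^2(\f_0,\f)+\|\f-\f_0\|_{F,2}^2\lesssim\frac{\|\bD[\f]-\bD[\f_0]\|^2+k}{n}.
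\]
\end{lemma}

\begin{proof}
Let $\psi(\omega)=\|\f(\omega)-\f_0(\omega)\|^2$, so that
$\|\bD[\f]-\bD[\f_0]\|^2=2\sum_j\psi(\omega_j)$.

The $j$th summand in the definition of $d_{n,H}^2$ is at most one. It is also at most
the Kullback--Leibler divergence of the two densities, because
$1-\sqrt x\le-\frac12\log x$. If $\psi(\omega_j)\le b_0^2/4$, then
$\f(\omega_j)\succeq(b_0/2)\bI$, and \eqref{eq:kl} applied to the $j$th blocks of
$\bD[\f_0]$ and $\bD[\f]$ bounds the summand by $4\psi(\omega_j)/b_0^2$. Otherwise this
bound exceeds one and holds trivially. As $N\ge n/4$, the claim for $d_{n,H}$ follows.

The real and imaginary parts of the entries of $\f$ are polynomials bounded by $\tau$.
Each has at most $k$ monotone pieces, and hence total variation at most $2k\tau$. As
$\f_0$ is continuously differentiable, $\psi$ is a sum of $2d^2$ squares of bounded
functions of variation $\lesssim k$. So $\sup\psi\lesssim1$ and
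$\operatorname{TV}(\psi)\lesssim k$. Comparing $\psi$ with $\psi(\omega_j)$ on
$[\omega_j-2\pi/n,\,\omega_j]$ and using $\pi-\omega_N\le2\pi/n$, we get
\[
  \int_0^\pi\psi(\omega)\,d\omega\le
  \frac{2\pi}n\Big(\sum_{j=1}^N\psi(\omega_j)+\operatorname{TV}(\psi)+\sup\psi\Big)
  \lesssim\frac1n\Big(\sum_{j=1}^N\psi(\omega_j)+k\Big).\qedhere
\]
\end{proof}

\end{document}
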